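# How many service loads does online edge caching need? Horizon-dependent bounds under a QoS constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-access edge computing; Service caching; Constrained multi-armed bandit; Switching cost; Lower bound

## Abstract

An edge server that learns which services to cache must fetch and start every service it tries. We study how few such loads suffice in the constrained bandit model of Chu et al., with $K$ services, capacity $L\le K/2$ and a lower limit on the rate of tasks served at the edge. Let the horizon be $T=K^a$, with $a$ above an absolute constant. We require that, with probability $0.9$, regret and violation stay at most $K^2\sqrt T\ln T$ at every slot. We prove that the optimal worst-case expected number of loads is, up to constant factors,
$$K\cdot\min\{L,\;K^{1-\Theta(1/a)}\}\cdot\ln a .$$
By contrast, $O(K\ln a)$ loads suffice if the rate constraint is absent or performance is checked only at slot $T$. For $L=\lfloor K/2\rfloor$, the constraint costs a full factor of order $L$ exactly when $\ln T=\Omega(\ln^2K)$. The lower bound hides an error-correcting code in the arrival rates. The upper bound rests on a new rescheduling theorem for subset sums, and we do not claim that it is computationally efficient.

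## 1. Introduction

Multi-access edge computing (MEC) reduces latency by running services close to their users. An edge server has room for only some services, and the benefit of hosting one is unknown until it has been tried. Trying it means fetching an image and starting an instance. The number of these *loads* is therefore a basic cost of learning.

Chu et al. [1] model this task as a constrained multi-armed bandit. The server minimizes latency under a QoS constraint: the cached services must attract tasks at a rate of at least $h$. Their CCB algorithm has regret and violation $\tilde O(K^{3/2}\sqrt T)$, and they observe that it degrades when service switches take time. They then propose two switch-aware algorithms, Explore-First (EF) and Successive Elimination (SE). Both change the cache every second slot while sampling. How far the number of loads can be reduced is not addressed.

Earlier work suggests two different answers. An ordinary $K$-armed bandit needs $\Theta(K\ln\ln T)$ switches for square-root regret [2,3], and each end-of-horizon resource constraint adds only one switch [4]. For unconstrained learning over a known family of $L$-sets, $O(K\ln\ln T)$ changes of set suffice [5], which may mean $KL\ln\ln T$ loads.

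In this paper we show that neither answer is right in general. When regret and violation must stay small throughout the run, a single QoS constraint multiplies the number of loads. The multiplier depends on the horizon through $a=\ln T/\ln K$.

More specifically, suppose that $L\le K/2$ and $a$ exceeds an absolute constant. We first construct arrival rates for which the only caches meeting the constraint with equality are far apart. A learner that keeps both measures at most $K^2\sqrt T\ln T$ must tour these caches $\Omega(\ln a)$ times. This takes $\Omega(K\min\{L,K^{1-224/a}\}\ln a)$ loads, even if the rates are known.

We then show that the dependence on $a$ is real. A learner needs its estimates only to precision $1/T$. At that precision, any list of caches can be rearranged into a few tight clusters. The rearrangement preserves the size, estimated rate and estimated gain of every cache, and the cache time of every service. It yields an algorithm that meets the same requirement with $O(K\min\{L,K^{1-1/(704a)}\}\ln a)$ loads. These are worst-case results with large constants, and they make no prediction at the scale of the simulations in [1].

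Section 2 gives the model and the main theorem. Section 3 presents the lower bound, and Section 4 the rescheduling theorem and the algorithms. Section 5 reviews related work and Section 6 concludes. Proofs are in the appendices.

## 2. System model and problem formulation

### 2.1. System model

We use the model of [1]. There are $K\ge2$ services, and the capacity satisfies $1\le L\le K/2$. A *configuration* is an element of $\mathcal X=\{x\in\{0,1\}^K:|x|\le L\}$, where $|x|=\sum_ix_i$. We identify it with the set of cached services.

In slot $t$, service $i$ has an arrival rate $\beta_i^t$, an edge delay $m_i^t$, a start-up delay $\tilde m_i^t$ and a cloud delay $c_i^t$. All lie in $[0,1]$. They are i.i.d. across slots and may be dependent within a slot. The mean vectors $\beta,m,c$ are unknown.

The algorithm knows $K,L,T$ and the threshold $h$. It starts from $x^0=0$ and chooses $x^t\in\mathcal X$ before slot $t$. It then observes all of $\beta^t$ and one delay for each service:

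- $c_i^t$ if $i$ is not cached;
- $\tilde m_i^t$ if $i$ has just been loaded;
- $m_i^t$ if $i$ is cached in both slots $t-1$ and $t$.

Throughout, $a=\ln T/\ln K$. The symbols $\kappa$ and $C$ denote positive absolute constants whose values may change.

### 2.2. Problem formulation

Let $g=c-m$ be the vector of caching gains. We consider only instances in which some $x\in\mathcal X$ has $\beta\cdot x\ge h$, and we let $x^*$ maximize $g\cdot x$ among these configurations. Define
$$\mathrm{Reg}(t)=\sum_{s\le t}g\cdot(x^*-x^s),\qquad \mathrm{Vio}(t)=\Big[ht-\sum_{s\le t}\beta^s\cdot x^s\Big]^+,\qquad S=\sum_{t\le T}|x^t\setminus x^{t-1}| .$$
The first two follow Eqs. (21) and (4) of [1], and $S$ is the number of loads. Charging the start-up delays changes the regret by at most $S$.

An algorithm is **$B$-steady** if on every instance, with probability at least $0.9$,
$$\mathrm{Reg}(t)\le B\quad\text{and}\quad\mathrm{Vio}(t)\le B\qquad\text{for all }t\le T .$$
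The theorems of [1] are stated at $t=T$, whereas steadiness bounds the whole curves. Let $S^*(B)$ be the infimum, over $B$-steady algorithms, of the worst-case value of $\mathbb E[S]$.

We use the budget $B_0=K^2\sqrt T\ln T$, which is of larger order than the square-root bounds in [1].

**Theorem 2.1.** *There is an absolute constant $a_0$ such that, whenever $1\le L\le K/2$ and $a\ge a_0$,*
$$\kappa K\min\{L,K^{1-224/a}\}\ln a\;\le\;S^*(B_0)\;\le\;CK\min\{L,K^{1-1/(704a)}\}\ln a .$$

**Proof.** See Appendix E. □

Table 1 lists some consequences. Since $K^{-1/a}=\exp(-\ln^2K/\ln T)$, its last row has order $K^2\ln a$ if and only if $\ln T=\Omega(\ln^2K)$.

**Table 1.** Loads for the budget $B_0$, with $L\le K/2$ and $a\ge a_0$.

| Requirement | Regime | Loads |
|---|---|---|
| Slot $T$ only, or no QoS constraint | any | $O(K\ln a)$ (Theorem 4.3) |
| Every slot | $L\le K^{1-224/a}$ or $a\ge\ln K$ | $\Theta(KL\ln a)$ |
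| Every slot | $L=\lfloor K/2\rfloor$ | $K^{2-\Theta(1/a)}\ln a$, up to constants |

## 3. A lower bound on the number of loads

### 3.1. Construction

We choose the rates so that each of many *probe* services fits exactly one configuration.

**Lemma 3.1.** *Let $1\le L\le K/2$, let $n\ge1$ be an integer, and put $\eta=K^{-9n-3}/4$. There are rates $\beta\in[1/4,3/4]^K$, a threshold $h$, a set $\mathcal U$ of at least $\max\{2,K/4\}$ services, and configurations $A_u$ $(u\in\mathcal U)$ such that:*

1. *$|A_u|=L$, $A_u\cap\mathcal U=\{u\}$ and $\beta\cdot A_u=h$;*
2. *every other $x\in\{0,1\}^K$ has $|\beta\cdot x-h|\ge\eta$;*
3. *$|A_u\setminus A_{u'}|\ge\kappa\min\{L,K^{1-2/n}\}$ for $u\ne u'$.*

**Proof.** See Appendix A. □

We pair these rates with the gains $g_i=(1-\beta_i)/2$. A rate surplus then causes regret, and a rate deficit causes violation. A steady algorithm can therefore hold only the configurations $A_u$ for a long time. It must also keep returning to most probes, because any of them could be slightly better than it appears.

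### 3.2. Lower bound

**Theorem 3.1.** *Let $1\le L\le K/2$ and $B\ge\sqrt T$. Suppose the integers $n,J\ge1$ satisfy*
$$10^4B^2\,(K^{14n}/B)^{2^{-J}}\le T. \tag{1}$$
*Then $S^*(B)\ge\kappa JK\min\{L,K^{1-2/n}\}$. This holds even if the services are independent, and the rates and cloud delays are deterministic and known.*

**Proof.** See Appendix B. □

An explore-first scheme makes only $O(K)$ loads if it samples each service consecutively. The next corollary gives the price of any steady polynomial improvement on the usual explore-first rate $T^{2/3}$.

**Corollary 3.1.** *If $1\le L\le K/2$, $0<\xi\le1/6$ and $\xi a\ge28$, then $S^*(T^{2/3-\xi})\ge\kappa K\min\{L,K^{1-28/(\xi a)}\}$.*

**Proof.** Take $J=1$ and $n=\lfloor\xi a/7\rfloor\ge\xi a/14$. The left side of (1) is at most $10^4T^{1-\xi/2}$, and $T^{\xi/2}\ge2^{14}$. □

**Remark.** Appendix B of [1] bounds the violation through the per-slot shortfall $\sum_t[h-\beta\cdot x^t]^+$. Suppose an algorithm keeps this sum and the final regret at most $B$, with probability $0.9$. On our instances each slot has regret at least $-\frac12[h-\beta\cdot x^t]^+$, so $\mathrm{Reg}(t)\le3B/2$ and $\mathrm{Vio}(t)\le B$ for all $t$. The lower bound therefore also applies to such algorithms, with $3B/2$ in place of $B$.

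## 4. Load-aware online caching

### 4.1. A rescheduling scheme

Without a QoS constraint, McNaughton's wrap-around rule [10] realizes any feasible list of cache times with at most $K+L$ loads. That rule does not control the rate or the gain of individual configurations. The following theorem does.

**Theorem 4.1.** *Let $K\ge2$ and $\nu\ge1$, and let $v\in\mathbb Z^K$ satisfy $|v_i|\le K^\nu$. For any $y_1,\dots,y_M\in\{0,1\}^K$ there are $y'_1,\dots,y'_M\in\{0,1\}^K$ such that:*

1. *$v\cdot y'_s=v\cdot y_s$ for every $s$;*
2. *$\sum_sy'_s=\sum_sy_s$;*
3. *the $y'_s$ can be partitioned into at most $K^{1/8}$ clusters, each of Hamming diameter at most $CK^{1-1/(176\nu)}$.*

**Proof.** See Appendix C. □

**Remark.** The order $1/\nu$ of the saving in the exponent is best possible. Take the sets $A_u$ of Lemma 3.1 with $K\ge5$ and $L=\lfloor K/2\rfloor$. The vector $v=\beta/\eta$ built there is integral, and $\nu=9n+5$ is admissible. Properties 1 and 2 force the $y'_s$ to be a permutation of the $A_u$. Some cluster then has diameter $\Omega(K^{1-2/n})$.

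### 4.2. Algorithm

Our algorithm, Rescheduled Confidence Bound (RCB), works in batches. It takes a parameter $H$ with $16T\le H\le16T^2$ and a failure probability $\delta\in(0,1)$. Define
$$\ell_j=H^{1-2^{-j}},\qquad J=\min\{j:\ell_j\ge T\},\qquad \Lambda=\ln\frac{7KJ}{\delta},$$
$$b=\sqrt{500KL\Lambda H},\qquad \tau_j=L\sqrt{\Lambda/\ell_{j-1}} .$$
Thus $\ell_0=1$ and $\ell_j^2=H\ell_{j-1}$.

Batch $j$ uses estimates $\hat\beta_j\in[0,1]^K$ and $\bar g_j\in[-1,1]^K$, whose entries are multiples of $1/T$. We pack them into the integer weights
$$v_i=1+(K+1)T\hat\beta_{j,i}+(K+1)(KT+1)T\bar g_{j,i}. \tag{2}$$
For $y\in\{0,1\}^K$, the number $v\cdot y$ determines $|y|$, $\hat\beta_j\cdot y$ and $\bar g_j\cdot y$, by successive division by $K+1$ and $KT+1$. If $T\ge K^2$, then $|v_i|\le T^4=K^{4a}$.

**Procedure 1.** RCB.

**Input:** $K,L,h,T,H,\delta$. **Output:** a configuration for each slot.

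Set $\hat\beta_1=\mathbf 0$ and $\bar g_1=\mathbf 1$. For $j=1,\dots,J$, stopping after slot $T$:

1. Let $F_j=\{y\in\mathcal X:\hat\beta_j\cdot y\ge h-3\tau_j\}$, or $F_j=\mathcal X$ if this set is empty. Let $P_j$ be its convex hull. Choose $y_j^\circ\in F_j$ maximizing $\bar g_j\cdot y$, and put $\Delta_j(y)=\bar g_j\cdot(y_j^\circ-y)$.
2. Compute the plan
$$\bar x_j=\arg\min_{x\in P_j}\ \frac{K\ell_j}{b}\Delta_j(x)-\sum_i\Big[\ln(1+\ell_jx_i)+\ln\big(1+\ell_j(1-x_i)\big)\Big]. \tag{3}$$
3. By Carathéodory's theorem, write $\bar x_j=\sum_s\lambda_sy_s$ as a convex combination of at most $K+1$ members of $F_j$. Let $d_s$ be the largest power of two not exceeding $\max\{2,\lambda_s\ell_j\}$.
4. Group the $y_s$ by the value of $d_s$. Apply Theorem 4.1 to each group, with the weights (2).
5. Cluster by cluster, hold each $y'_s$ for $d_s$ slots. Then hold $y_j^\circ$, if needed, until the batch has at least $\ell_j$ slots.
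6. Let $\hat m_i$ and $\hat c_i$ average the edge and cloud delays observed in this batch, with value $1/2$ if there are none. Start-up delays are ignored. Put
$$z_{j,i}=\mathbb 1\{\bar x_{j,i}>1/2\},\qquad R_{j,i}=\sqrt{\frac{18\Lambda}{1+\ell_j|\bar x_{j,i}-z_{j,i}|}}\,.$$
7. If $z_{j,i}=0$, round $\hat c_i-\hat m_i+R_{j,i}$ up to a multiple of $1/T$. If $z_{j,i}=1$, round $\hat c_i-\hat m_i-R_{j,i}$ down. Clip the result to $[-1,1]$ to obtain $\bar g_{j+1,i}$.
8. Let $\hat\beta_{j+1}$ be the average of $\beta^1,\dots,\beta^{\lceil\ell_j\rceil}$, rounded to the nearest multiples of $1/T$.

Step 7 handles the complementary feedback of the model. For a service that was mostly cached, the poorly known quantity is its cloud delay, so optimism favors evicting it.

**Theorem 4.2.** *Let $T\ge K^2$ and $16T\le H\le16T^2$. On every run, RCB makes at most $CJK\min\{L,K^{1-1/(704a)}\}$ loads. With probability at least $1-\delta$, for all $t\le T$,*
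$$\mathrm{Reg}(t)\le13J\sqrt{500KL\Lambda H},\qquad \mathrm{Vio}(t)\le9JL\sqrt{\Lambda H}.$$

**Proof.** See Appendix D. □

**Remark.** No strict feasibility is assumed. With $H=16T$ we have $J=O(\ln\ln T)$. The regret is then $\tilde O(\sqrt{KLT})$, the usual semi-bandit rate [14], and the violation is $\tilde O(L\sqrt T)$. The choice $H=16KT$ gives $J=O(\ln a)$ and is used for Theorem 2.1.

### 4.3. Guarantees at the final slot only

If only slot $T$ is checked, a rate deficit can be repaid later. We obtain a variant, RCB-W, through two changes.

- In Step 1, use $P_j=\{x\in[0,1]^K:|x|\le L,\ \hat\beta_j\cdot x\ge h-3\tau_j\}$, dropping the last constraint if the set is empty. Let $y_j^\circ$ maximize $\bar g_j\cdot y$ over $P_j$.
- Replace Steps 3–5 by a batch of $n_j$ slots, where $n_j$ is the smaller of $\lceil\ell_j\rceil$ and the remaining time. Cache service $i$ for $\lfloor n_j\bar x_{j,i}\rfloor$ slots by the wrap-around rule.

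**Theorem 4.3.** *Under the assumptions of Theorem 4.2, RCB-W makes at most $(K+L)J$ loads. With probability at least $1-\delta$, it satisfies the two bounds of that theorem at $t=T$, each increased by $JK$. If $h=0$, they hold at every $t\le T$.*

**Proof.** See Appendix D. □

The extra factor in Theorem 2.1 therefore arises only when the QoS constraint and steadiness are both present.

## 5. Related work

**Limited switching.** The batch lengths $\ell_j$ and the multi-scale testing argument come from work on batched and rarely switching bandits [2,8,9]. The closest lower bounds are those of Simchi-Levi and Xu [3], who also relate general switching costs to shortest Hamiltonian paths through the arms. In our problem the learner chooses which configurations to visit, and the shortest useful tour depends on the arithmetic of the rates.

Simchi-Levi, Xu and Zhao [4] treat single-play bandits with $d$ end-of-horizon resource constraints. Their regret exponent for $s$ switches is governed by $\lfloor(s-d-1)/(K-1)\rfloor$, so constraints have an additive cost. Theorem 2.1 shows a multiplicative cost for one constraint. Kim, Vojnović and Oh [5] obtain $\tilde O(\sqrt{KLT})$ semi-bandit regret with $O(K\ln\ln T)$ changes of action. For $L=\Theta(K)$ and polynomial horizons, RCB improves the load bound implied by their result by a power of $K$, while also learning a constraint. Adversarial semi-bandits with switching costs have a different, $T^{2/3}$, behavior [15].

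**Constraints at all times.** Cumulative constraints imposed at every slot are studied in [16,17], without bounds on switching. The log-barrier design (3), which bounds estimation error in terms of estimated regret, follows the contextual bandit literature [11–13].

**Combinatorial tools.** Lemma 3.1 uses Behrend's device of combining convexity with positional notation [6]. Codes defined by a single sum go back at least to Graham and Sloane [7].

Theorem 4.1 uses three earlier ideas. Pigeonhole exchanges between equal sums appear in [18]. Sunflowers are used to find disjoint subsets with equal sums in [20]. Small VC dimension gives small packings and short tours [21,22]. Proximity bounds for integer programs [19] grow polynomially with the weights and give nothing once the weights exceed $K$. To our knowledge, Theorem 4.1 and the horizon-dependent factor in Theorem 2.1 are new.

## 6. Conclusion and future work

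We have bounded the number of loads needed for steady square-root guarantees in the model of [1], for $L\le K/2$ and $T\ge K^{a_0}$. The bounds match up to constant factors when $L\le K^{1-224/a}$ or $a\ge\ln K$. Otherwise they match up to the constant multiplying $1/a$ in the exponent. Three questions remain.

(1) *The exact exponent.* The constants $224$ and $1/704$ are far apart, and we have not optimized either.

(2) *Efficient rescheduling.* Theorem 4.1 selects a maximizer of a potential by finite search. We do not know a polynomial-time version.

(3) *Typical rates.* The rates of Lemma 3.1 are finely tuned. Randomly perturbed rates may allow fewer loads.

## Appendix A. Proof of Lemma 3.1

Put $\varrho=\min\{L,K^{1-2/n}\}$, and let $C_0$ be a large absolute constant.

**Parameters.** Suppose first that $\varrho>C_0$, so that $n\ge3$ and $K>L>C_0$. Define
$$p=\min\{n,\lceil\ln K\rceil,L-1\}\ge3,\qquad D=\lceil4K^{2/p}\rceil,\qquad q=\Big\lfloor\frac1p\min\Big\{L-1,\frac K{4D}\Big\}\Big\rfloor .$$
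For large $C_0$ we have $pD\le5\lceil\ln K\rceil K^{2/3}\le K/4$, so $q\ge1$. Hence
$$pq\le L-1,\qquad pDq\le K/4,\qquad pq\ge\tfrac12\min\{L-1,\,K^{1-2/p}/20\}.$$
Moreover $K^{1-2/p}\ge\varrho/e^2$. This is immediate for $p=n$ and for $p=\lceil\ln K\rceil$. For $p=L-1$ it follows from $L\le\ln K+2\le K^{1/3}$. Thus $pq\ge\varrho/300$.

At most $2^pD^{p/2}$ words of $\{1,\dots,D\}^p$ lie within Hamming distance $p/2$ of a given word. Greedy selection therefore gives at least $(D/4)^{p/2}\ge K$ words with pairwise distances greater than $p/2$.

If $\varrho\le C_0$, set $p=q=0$. There are then no groups or words in what follows.

**Services.** Create $q$ services for each group $(d,k)$, where $1\le d\le p$ and $1\le k\le D$. Create $L-1-pq$ *filler* services. All remaining services are probes, and there are at least $\max\{2,K/4\}$ of them.

Give each probe $u$ its own selected word $(u_1,\dots,u_p)$. Let $A_u$ consist of $u$, all fillers, and the groups $(d,u_d)$ for $d\le p$. Then $|A_u|=L$ and $|A_u\setminus A_{u'}|\ge1+pq/2$. This proves property 3 in both cases.

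**Rates.** Assign to each service a vector $\phi_i\in\mathbb Z^{3p+1}$, made of a coordinate $0$ and $p$ blocks of three coordinates. Unspecified entries are zero, and fillers get the zero vector.

- A service in group $(d,k)$ has $(1,k,k^2)$ in block $d$.
- Probe $u$ has $1$ in coordinate $0$ and $-q(1,u_d,u_d^2)$ in each block $d$.

Let $\phi(x)=\sum_ix_i\phi_i-(1,0,\dots,0)$. Clearly $\phi(A_u)=0$.

Conversely, suppose that $\phi(x)=0$ and $|x|=L$. Then $x$ contains exactly one probe $u$. For each $d$ it contains exactly $q$ services from the groups $(d,\cdot)$, and their indices satisfy $\sum k=qu_d$ and $\sum k^2=qu_d^2$. Hence $\sum(k-u_d)^2=0$, so these services form the group $(d,u_d)$. The condition $|x|=L$ forces all fillers, and $x=A_u$.

Put $w_i=\sum_{l=0}^{3p}\phi_{i,l}K^{3l}$. Every entry of $\phi_i$ and of $\phi(x)$ has absolute value less than $K^3$. Therefore the integer $w\cdot x-1=\sum_l\phi(x)_lK^{3l}$ vanishes only if $\phi(x)=0$. Also, $|w\cdot x-1|$ and $|w_i|$ are less than $K^{9n+3}$.

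Set $\beta_i=\frac12+\eta w_i$ and $h=\frac L2+\eta$. Then $\beta_i\in[1/4,3/4]$ and
$$\beta\cdot x-h=\tfrac12(|x|-L)+\eta\,(w\cdot x-1).$$
If $|x|\ne L$, this has absolute value at least $1/4$. If $|x|=L$, it is an integer multiple of $\eta$ that vanishes exactly on the $A_u$. This proves properties 1 and 2. □

## Appendix B. Proof of Theorem 3.1

Take the rates of Lemma 3.1 as deterministic arrivals, and let $r$ be the distance bound in property 3. In the *base instance*, $c_i^t=1-\beta_i/2$ and $\tilde m_i^t=1$, and the edge delays are independent Bernoulli$(1/2)$ variables. Fix a $B$-steady algorithm. We may assume $\mathbb E[S]\le JK^2$ on this instance, since otherwise we are done.

Let $Y(t)=\sum_{s\le t}(\beta\cdot x^s-h)$, and let $N_u(t)$ count the slots up to $t$ in which $u$ is cached. Define
$$t_0=300JBK^{9n+5},\qquad t_j=50B\sqrt{t_{j-1}}=2500B^2\Big(\frac{6JK^{9n+5}}{50B}\Big)^{2^{-j}}.$$
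By (1), $t_J\le T\le B^2$. The last fraction is therefore less than $1$, and $t_0<t_1<\dots<t_J$.

**Step 1: few slots lie outside the code.** In the base instance $g\cdot x=(|x|-\beta\cdot x)/2$, so every $A_u$ is optimal. It follows that
$$\mathrm{Reg}(t)\ge Y(t)/2,\qquad \mathrm{Vio}(t)=[-Y(t)]^+ .$$
Let $\mathcal E$ be the event that $-B\le Y(t)\le2B$ for all $t$ and that $S\le10JK^2$. By steadiness and Markov's inequality, $\Pr(\mathcal E)\ge0.8$.

Evictions never outnumber loads, so the run consists of at most $2S+1$ stretches with a constant configuration. If the configuration of a stretch is not one of the $A_u$, then $Y$ moves monotonically by at least $\eta$ per slot. On $\mathcal E$ such a stretch lasts at most $3B/\eta$ slots. The total length of these stretches is then at most $21JK^2\cdot3B/\eta\le t_0$.

**Step 2: probes are sampled at every scale.** Fix $u\in\mathcal U$ and $1\le j\le J$. Put $k=\lfloor2t_{j-1}\rfloor+1\le3t_{j-1}$ and $\varepsilon=1/(15\sqrt k)$.

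Consider the instance in which the mean of $m_u^t$ is lowered to $1/2-\varepsilon$. There $A_u$ is optimal, and
$$\mathrm{Reg}(t)\ge Y(t)/2+\varepsilon\,(t-N_u(t)).$$
With probability at least $0.9$, steadiness gives $t-N_u(t)\le3B/(2\varepsilon)\le39B\sqrt{t_{j-1}}$ for all $t$. Since $B\ge\sqrt{t_{j-1}}\ge1$, this implies
$$N_u(\lfloor t_j\rfloor)\ge10B\sqrt{t_{j-1}}\ge k .$$

View the observed edge delays of $u$ as successive entries of an i.i.d. list. The event $\{N_u(\lfloor t_j\rfloor)\ge k\}$ depends only on the first $k$ entries and on randomness that has the same law in both instances. Each entry contributes relative entropy at most $4\varepsilon^2$. By Pinsker's inequality, the two probabilities of the event differ by at most $\varepsilon\sqrt{2k}<0.1$. The event therefore has probability at least $0.8$ in the base instance.

**Step 3: counting loads.** In the base instance, this event and $\mathcal E$ both occur with probability at least $0.6$. In that case $u$ is cached in more than $t_{j-1}\ge t_0$ slots of the interval $(t_{j-1},t_j]$. By Step 1, the configuration is $A_u$ in at least one of them.

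Let $X_j$ be the number of distinct $A_u$ played in this interval. Moving from one to another takes at least $r$ loads, and the intervals are disjoint. Since $|\mathcal U|\ge\max\{2,K/4\}$,
$$\mathbb E[S]\ge r\sum_{j=1}^J(\mathbb E[X_j]-1)\ge rJ\,(0.6|\mathcal U|-1)\ge rJK/40 .\qquad\square$$

## Appendix C. Proof of Theorem 4.1

We use two published results.

**Lemma C.1 (Erdős and Rado [23]).** *Any family of more than $\omega!\,(Q-1)^\omega$ distinct sets of size $\omega$ contains $Q$ sets whose pairwise intersections all coincide.*

**Lemma C.2 (Haussler [22]).** *Suppose $V\subseteq\{0,1\}^K$ has VC dimension at most $d$, and its members have pairwise Hamming distance at least $\rho\in\{1,\dots,K\}$. Then $|V|\le e(d+1)(2eK/\rho)^d$.*

If $\nu>\ln K$, then $K^{1-1/(176\nu)}\ge K/e$, and a single cluster suffices. Assume $\nu\le\ln K$, and put
$$N=K^\nu,\quad Q=\lceil K^{1/8}\rceil\ge2,\quad k=\lceil8\nu\rceil+2\le11\nu,$$
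$$\omega=Q\lceil\log_2(2KN+1)\rceil,\qquad R=2Q\omega^2 .$$
Fix $\theta\in\mathbb R^K$ with entries linearly independent over the rationals. A *short relation* is a vector $\psi\in\{-Q,\dots,Q\}^K$ with at most $k$ nonzero entries, $v\cdot\psi=0$ and $\theta\cdot\psi>0$.

**Lemma C.3.** *Every set of $k$ coordinates contains the support of a short relation.*

**Proof.** Consider the vectors with entries in $\{0,\dots,Q\}$ supported on this set. Their inner products with $v$ take at most $kQN+1$ values. Since $Q^{k-2}\ge N$, the number of vectors is $(Q+1)^k>1+kQ^{k-1}\ge1+kQN$. Two of them have the same inner product. Their difference, with the appropriate sign, is a short relation. □

Services cannot be exchanged with multiplicity, so we need relations with entries in $\{-1,0,1\}$. The next lemma produces one.

**Lemma C.4.** *Let $\psi^1,\dots,\psi^R$ be short relations with disjoint supports. There is $\zeta\in\{-1,0,1\}^K$ with $v\cdot\zeta=0$ and $\theta\cdot\zeta>0$, such that each nonzero $\zeta_i$ has the sign of $\sum_u\psi_i^u$.*

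**Proof.** Split $\psi^u=\sum_{l=1}^Q\zeta^{u,l}$ into the layers
$$\zeta^{u,l}_i=\operatorname{sign}(\psi^u_i)\,\mathbb 1\{|\psi^u_i|\ge l\}.$$
For $I\subseteq\{1,\dots,R\}$, define the profile $\pi(I)\in\mathbb Z^Q$ by $\pi_l(I)=\sum_{u\in I}v\cdot\zeta^{u,l}$. The supports are disjoint, so $|\pi_l(I)|\le KN$. There are thus at most $(2KN+1)^Q\le2^\omega$ profiles.

The number of sets $I$ of size $\omega$ is at least
$$(R/\omega)^\omega=2^\omega(Q\omega)^\omega>2^\omega\,\omega!\,(Q-1)^\omega .$$
By Lemma C.1, some $Q$ of them have the same profile and a common pairwise intersection. Removing that intersection leaves disjoint nonempty sets $I_1,\dots,I_Q$ with a common profile $\pi^*$. Note that $\sum_l\pi^*_l=\sum_{u\in I_1}v\cdot\psi^u=0$.

For $\sigma=1,\dots,Q$ put
$$\zeta^{(\sigma)}=\sum_{l=1}^Q\sum_{u\in I_l}\zeta^{u,\,l+\sigma},$$
with layer indices taken modulo $Q$. Each $\zeta^{(\sigma)}$ has entries in $\{-1,0,1\}$ with the required signs, and $v\cdot\zeta^{(\sigma)}=\sum_l\pi^*_{l+\sigma}=0$. Finally,
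$$\sum_\sigma\theta\cdot\zeta^{(\sigma)}=\sum_{u\in I_1\cup\dots\cup I_Q}\theta\cdot\psi^u>0,$$
so some $\sigma$ has $\theta\cdot\zeta^{(\sigma)}>0$. □

We now prove the theorem. Among all lists with properties 1 and 2, choose $(y'_s)$ to maximize
$$\Phi=\sum_ss\,(\theta\cdot y'_s).$$
Say that a vector $\psi$ *fits* the pair $(s,t)$ if $(y'_{s,i},y'_{t,i})=(1,0)$ wherever $\psi_i>0$, and $(y'_{s,i},y'_{t,i})=(0,1)$ wherever $\psi_i<0$.

**Step 1: few disjoint relations fit a pair.** Let $s<t$, and suppose that $R$ short relations with disjoint supports fit $(s,t)$. The vector $\zeta$ from Lemma C.4 then fits $(s,t)$. Replace $y'_s$ and $y'_t$ by $y'_s-\zeta$ and $y'_t+\zeta$. These are binary vectors, and properties 1 and 2 are preserved. But $\Phi$ increases by $(t-s)\,\theta\cdot\zeta>0$, a contradiction.

Now fix any set $\Gamma$ of $Q$ indices. For each $s<t$ in $\Gamma$, take a maximal family of short relations that fit $(s,t)$ and have disjoint supports. Let $E$ be the union of all these supports. Then
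$$|E|\le\binom Q2Rk=O(K^{5/8}\ln^5K)=O(K^{3/4}).$$
By maximality, no short relation supported outside $E$ fits a pair $s<t$ in $\Gamma$.

**Step 2: small VC dimension outside $E$.** Suppose that $\{y'_s:s\in\Gamma\}$ shatters $2k$ coordinates outside $E$. By Lemma C.3, these coordinates support two short relations $\psi$ and $\psi'$ with disjoint supports. By shattering, there are distinct $s,t\in\Gamma$ such that $\psi-\psi'$ fits $(s,t)$.

Then $\psi$ fits $(s,t)$ and $\psi'$ fits $(t,s)$. One of these two pairs is increasing, which contradicts Step 1. Hence, after the coordinates in $E$ are set to zero, the family has VC dimension less than $2k$.

**Step 3: clustering.** If the $Q$ resulting vectors are distinct, let $\rho$ be their minimum distance. Lemma C.2 gives $Q\le2ek\,(2eK/\rho)^{2k}$. Since $(2ek)^{1/(2k)}\le e$,
$$\rho\le2e^2KQ^{-1/(2k)}\le15K^{1-1/(176\nu)}.$$
If two of them coincide, their distance is $0$. In either case, two of the $y'_s$ with $s\in\Gamma$ are within distance $|E|+15K^{1-1/(176\nu)}\le\rho_0$, where $\rho_0=CK^{1-1/(176\nu)}$ does not depend on $\Gamma$.

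Take a maximal set of indices whose vectors have pairwise distances greater than $\rho_0$. It has at most $Q-1<K^{1/8}$ members, and every $y'_s$ is within $\rho_0$ of one of them. This gives the clusters, each of diameter at most $2\rho_0$. □

## Appendix D. Proofs of Theorems 4.2 and 4.3

**Loads of RCB.** A batch uses at most $K+2$ configurations, so it makes at most $(K+2)L$ loads. If $a>\ln K$, this already has the claimed order.

If $a\le\ln K$, there are $O(\ln H)=O(\ln^2K)$ groups in Step 4, each with at most $K^{1/8}$ clusters. Entering a cluster or $y_j^\circ$ costs at most $K$ loads. Every other move costs at most $CK^{1-1/(704a)}$, by Theorem 4.1 with $\nu=4a$. The total for the batch is
$$O\big(K^{9/8}\ln^2K+K^{2-1/(704a)}\big)=O\big(K^{2-1/(704a)}\big).$$

**Batch lengths and samples.** We have $d_s\le\lambda_s\ell_j+2$ and $d_s-1\ge\lambda_s\ell_j/4$. Since $\ell_j\ge\sqrt H\ge4K$, a completed batch has between $\ell_j$ and $2\ell_j$ slots.

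By (2), each $y'_s$ lies in $F_j$ and has $\Delta_j(y'_s)=\Delta_j(y_s)$. Rescheduling also preserves $\sum_sy_s$ within each group of equal durations. A completed batch therefore observes $m_i^t$ at least $\ell_j\bar x_{j,i}/4$ times and $c_i^t$ at least $\ell_j(1-\bar x_{j,i})/4$ times. We use only the weaker fact that each of these counts $n$ satisfies
$$n\ge\ell_j|\bar x_{j,i}-z_{j,i}|/4-1. \tag{4}$$

**The clean event.** The schedule of a batch is fixed before the batch starts. By Hoeffding's inequality [24], each average of $n\ge1$ samples in Steps 6 and 8 is within $\sqrt{\Lambda/(2n)}$ of its mean, except with probability $2e^{-\Lambda}$. By the maximal Azuma–Hoeffding inequality,
$$\max_{t\le T}\sum_{s\le t}(\beta-\beta^s)\cdot x^s\le L\sqrt{\Lambda T/2} \tag{5}$$
except with probability $e^{-\Lambda}$. All these bounds hold together with probability at least $1-(6KJ+1)e^{-\Lambda}\ge1-\delta$. We assume them from now on.

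Suppose batch $j+1$ starts, so that $\ell_j<T$. If $n\ge1$, then (4) gives $1+\ell_j|\bar x_{j,i}-z_{j,i}|\le9n$, so the error of the corresponding delay estimate is at most $R_{j,i}/2$. If $n=0$, then (4) gives $R_{j,i}/2\ge1/2$, and the same conclusion holds. Since $1/T\le R_{j,i}$, Step 7 yields
$$0\le(\bar g_{j+1,i}-g_i)(1-2z_{j,i})\le3R_{j,i}. \tag{6}$$
Likewise $|\hat\beta_{j+1,i}-\beta_i|\le\sqrt{\Lambda/(2\ell_j)}+1/(2T)\le\sqrt{\Lambda/\ell_j}$. Hence, in every batch $j$ including the first,
$$|(\hat\beta_j-\beta)\cdot y|\le\tau_j\qquad\text{for all }y\in[0,1]^K\text{ with }|y|\le L. \tag{7}$$

**Violation.** By (7), $x^*\in P_j$, and every $y\in P_j$ has $\beta\cdot y\ge h-4\tau_j$. Since $\ell_j/\ell_{j-1}=\sqrt{H/\ell_{j-1}}\ge4$, we have $\tau_{j+1}\le\tau_j/2$. A second use of (7) gives $P_{j+1}\subseteq P_j$.

Batch $j$ contributes at most $2\ell_j\cdot4\tau_j=8L\sqrt{\Lambda H}$ to $\sum_t[h-\beta\cdot x^t]^+$. Summing over batches and adding (5) proves the violation bound.

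**Regret.** Put $z_0=0$ and $W_j(y)=(\bar g_j-g)\cdot(y-z_{j-1})$. This function is nonnegative on $[0,1]^K$, by (6) for $j\ge2$ and directly for $j=1$. Put $G_j=\Delta_j(x^*)+W_j(x^*)\ge0$. Expanding the definitions gives
$$g\cdot(x^*-y)=\Delta_j(y)+W_j(y)-G_j. \tag{8}$$
We will show that the negative term of one batch pays for the estimation error of the next.

First-order optimality in (3) says that, for all $y\in P_j$,
$$\sum_i\left[\frac{1+\ell_jy_i}{1+\ell_j\bar x_{j,i}}+\frac{1+\ell_j(1-y_i)}{1+\ell_j(1-\bar x_{j,i})}\right]+\frac{K\ell_j}b\Delta_j(\bar x_j)\le2K+\frac{K\ell_j}b\Delta_j(y). \tag{9}$$
Taking $y=y_j^\circ$ gives $\ell_j\Delta_j(\bar x_j)\le2b$. Since $0\le\Delta_j\le2L$ on $P_j$ and $b\ge80KL$,
$$\sum_{t\in\text{batch }j}\Delta_j(x^t)\le\ell_j\Delta_j(\bar x_j)+4(K+1)L\le3b. \tag{10}$$

Now let $y\in P_{j+1}\subseteq P_j$. Since $|z_j|\le2L$, we have $\|y-z_j\|_1\le3L$. Applying (6), the Cauchy–Schwarz inequality and (9),
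$$W_{j+1}(y)^2\le486L\Lambda\sum_i\frac{|y_i-z_{j,i}|}{1+\ell_j|\bar x_{j,i}-z_{j,i}|}\le\frac bH\Big(\frac{2b}{\ell_j}+\Delta_j(y)\Big).$$
Identity (8) for $j$ and for $j+1$ gives $\Delta_j(y)\le G_j+\Delta_{j+1}(y)+W_{j+1}(y)$. For $\alpha,A\ge0$, the inequality $W^2\le\alpha W+A$ implies $W\le\alpha+\sqrt A$. Using $H\ell_j=\ell_{j+1}^2$, we obtain
$$W_{j+1}(y)\le\frac bH+\sqrt{\frac bH\Delta_{j+1}(y)}+\frac{\sqrt{b\,(2b+\ell_jG_j)}}{\ell_{j+1}}\le\Delta_{j+1}(y)+\frac{7b+\ell_jG_j}{2\ell_{j+1}}. \tag{11}$$
The last step uses the arithmetic–geometric mean inequality and $\ell_{j+1}\le H$.

By (10) and (11), the sum of $\Delta_j+W_j$ over any part of batch $j\ge2$ is at most $13b+\ell_{j-1}G_{j-1}$. In batch 1 we have $W_1\le2L$, so the sum is at most $3b+4L\sqrt H\le4b$. Each completed batch $j$ also contributes at most $-\ell_jG_j$ through the last term of (8). The terms in $G_j$ cancel, and $\mathrm{Reg}(t)\le13Jb$ for all $t$. This proves Theorem 4.2. □

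**RCB-W.** The wrap-around rule fills $L$ rows of $n_j$ cells with one service after another, continuing on the next row when a row is full. Columns are slots. No service needs more than $n_j$ cells, so none appears twice in a column. Fewer than $L$ services are split, each into two runs. A batch therefore makes at most $K+L$ loads.

A completed batch observes $m_i^t$ at least $[\ell_j\bar x_{j,i}-3]^+$ times and $c_i^t$ at least $\ell_j(1-\bar x_{j,i})$ times. So (4) holds. Statements (5)–(9) and (11), and the inclusions $x^*\in P_{j+1}\subseteq P_j$, follow as before.

The regret of batch $j$ is at most $n_j\,g\cdot(x^*-\bar x_j)+K$. Its total mean rate deficit is at most $n_j(h-\beta\cdot\bar x_j)+K$. In place of (10) we have $n_j\Delta_j(\bar x_j)\le2b+2L\le3b$. The preceding summations, applied with $y=\bar x_j$, give both bounds at slot $T$.

If $h=0$, the violation is zero and every slot has nonnegative regret. Hence $\mathrm{Reg}(t)\le\mathrm{Reg}(T)$ for all $t$. This proves Theorem 4.3. □

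## Appendix E. Proof of Theorem 2.1

**Lower bound.** Take $n=\lfloor a/56\rfloor\ge a/112$. Then $K^{14n}/B_0\le T^{-1/4}$, so (1) holds whenever
$$2^J\le\frac{\ln T}{4\ln(10^4K^4\ln^2T)}.$$
For $a\ge e$ we have $\ln(10^4K^4\ln^2T)\le23\ln a\,\ln K$. We may therefore take $J=\lfloor\log_2(a/(92\ln a))\rfloor$. For $a\ge a_0$ this is a positive integer of order $\ln a$. Theorem 3.1 gives the bound, since $2/n\le224/a$.

**Upper bound.** Run RCB with $H=16KT$ and $\delta=0.1$. Then
$$J=\Big\lceil\log_2\frac{\ln H}{\ln(16K)}\Big\rceil\le\lceil\log_2(1+a)\rceil,\qquad\Lambda\le70KJ .$$
The regret and violation bounds of Theorems 4.2 and 4.3 are at most $CJ^{3/2}K^2\sqrt T$. For $a\ge a_0$ this is at most $K^2\sqrt T\,a\ln K=B_0$. So RCB is $B_0$-steady, and Theorem 4.2 gives the stated number of loads. The same parameters in RCB-W give the first row of Table 1. □
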